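\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Admissible GMM Weighting Matrices under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When overidentifying restrictions fail, each GMM weighting matrix has its own estimand, and the classical efficiency ranking no longer applies. We rank weighting matrices in linear models by comparing asymptotic variances across all estimands that equal the true parameter when the model is correct. With one endogenous regressor and any known covariance matrix of the moments and the Jacobian, two-step efficient GMM is inadmissible unless its weight is constant up to scale. Continuous updating is always dominated, and the only admissible fixed weight is the inverse variance of the Jacobian. Adding one tuning-free term to the two-step weight gives an admissible estimator that attains Chamberlain's bound under correct specification. Any estimator that is consistent under correct specification and never has a larger variance must share its probability limit under every misspecification. Under homoskedasticity, two-stage least squares is admissible in every dimension for every fixed quadratic loss. When variance is measured relative to the oracle bound of Kang (2026), it is admissible if and only if there are at most two endogenous regressors.
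\end{abstract}

\section{Introduction}

Hansen (1982) and Chamberlain (1987) settled how the generalized method of moments (GMM) should weight correctly specified moment conditions. All weighting matrices estimate the same parameter, and the inverse variance of the moments does so most precisely. If the moment conditions cannot hold simultaneously, the weighting matrix also selects the estimand, and sampling error in the Jacobian enters the asymptotic variance (Hall and Inoue (2003), Hansen and Lee (2021)).

Kang (2026) asks whether the conventional weight remains efficient in that case, and how efficiency should be compared between weights with different targets. That paper obtains an oracle bound, which in linear models is $V_{ME}=(G'\Sigma_{11,2}^{-1}G)^{-1}$. Here $G$ is the Jacobian and $\Sigma_{11,2}$ is the variance of the moments net of their regression on the Jacobian. Attaining this bound requires knowledge of the population moments and Jacobian. Without that knowledge, the available bounds give no ranking, because every plug-in estimator is efficient for its own estimand (Imbens (1997), Mukhin (2018), Chow and Kasahara (2026)). Andrews, Chen, and Tecchio (2025) accordingly conclude that two-step GMM has no efficiency advantage once the model is wrong.

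This paper shows that weighting matrices can still be ranked. A researcher who picks an estimator picks an estimand for every distribution at once, and that estimand must equal the true parameter wherever the model holds. The asymptotic variance is the squared slope of the estimand as a function of the population moments. Since the values on the model are prescribed, the slope cannot be small everywhere. We call an estimand \emph{admissible} if no other estimand with the correct values on the model has a uniformly smaller variance. We obtain three sets of results.

First, we construct a weighting matrix that is efficient under correct specification and admissible under misspecification. With one endogenous regressor, it is
\[
W_A=\big[\Sigma_{11}(\bar\theta)+\tau^2\,\Sigma_{22}\big]^{-1}.
\]
Here $\Sigma_{11}(\bar\theta)$ is the variance of the moments at a first-step estimand, $\Sigma_{22}$ is the variance of the Jacobian, and $\tau^2$ is the minimized first-step criterion divided by the strength of the first stage. The result holds for every covariance matrix and every first-step weight. It has a consequence for arbitrary estimators. If an estimator is consistent when the model is correct, and its asymptotic variance never exceeds that of GMM with $W_A$, then the two have the same probability limit at every misspecified distribution. Thus a bound on the variance alone determines what is being estimated.

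Second, we classify the conventional choices in the same setting. Two-step efficient GMM is admissible only when its second-step weight is constant up to scale. In every other case it is dominated, with a variance reduction that is unbounded over the parameter space. Continuously updated GMM is always dominated. A fixed weight is admissible if and only if it is proportional to $\Sigma_{22}^{-1}$. In particular, feasible GMM with the weight $\Sigma_{11,2}^{-1}$ suggested by the oracle bound is generally inadmissible.

Third, we treat any number $p$ of endogenous regressors under homoskedasticity. Two-stage least squares (TSLS) is admissible for every fixed quadratic loss, and it dominates limited information maximum likelihood (LIML). For $p=1$, this turns the gap between TSLS and the oracle computed in Kang (2026, Remark 1) into a sharp bound across estimands. If variance is instead measured relative to $V_{ME}$, TSLS is admissible exactly when $p\le2$. For $p\ge3$, a closed-form shrinkage estimator has the same limit distribution under correct specification and a strictly smaller total variance under every misspecification.

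Three limits on scope should be stated at the outset. We hold the covariance matrix of the moments and the Jacobian fixed, and Remark \ref{rem:feasible} gives conditions under which estimating it is costless. We leave the parameter space unbounded, which our admissibility proofs require. Finally, the criterion concerns precision only. A researcher committed to a particular causal estimand may reasonably keep it even if it is dominated.

Our analysis differs from work on optimal estimation of a fixed true parameter under local misspecification (Kitamura, Otsu, and Evdokimov (2013), Armstrong and Koles\'ar (2021), Andrews, Li, and Shang (2026)). It also differs from the inadmissibility results of Andrews and Mikusheva (2022, 2026), which concern risk for the true parameter under weak identification. Koles\'ar (2013), Andrews (2019), and Chow and Kasahara (2026) study what the various estimands mean. The closest precedent for our question is Donoho and Liu (1988), who compare Fisher-consistent functionals by their sensitivity to departures from a parametric model. Our proofs borrow the information inequality argument of Hodges and Lehmann (1951), the asymptotic ray comparison used by Cheeger and Gromoll (1971), and the method of Blyth (1951) in the energy form of Brown (1971). The shrinkage estimator follows James and Stein (1961). Hansen (2017) also shrinks TSLS toward least squares, but uses a Hausman statistic and maintains valid instruments.

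Section \ref{sec:setup} defines the comparison, Section \ref{sec:weights} treats general covariance matrices, and Section \ref{sec:homo} treats the homoskedastic model. Section \ref{sec:conclusion} lists open questions. Proofs are collected in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Inequalities between symmetric matrices refer to the semidefinite order, and $A\propto B$ means that $A$ is a positive multiple of $B$. The adjugate of $A$ is $\adj A$. The Jacobian matrix of $f$ is $Df$, and its derivative in the direction $v$ is $df(v)$. Positive constants $c$ and $C$ may change from line to line.

\section{The Setup}\label{sec:setup}

Consider linear moments $g(X_i,\theta)=\delta_i-\Pi_i\theta\in\R^m$, where $\theta\in\R^p$ and $m>p$. In the instrumental variables (IV) model with exogenous controls partialled out, $\delta_i$ and $\Pi_i$ are the products of the instruments with the outcome and with the endogenous regressors. Let
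\[
M=(\delta,\Pi)=E[(\delta_i,\Pi_i)],\qquad g(\theta)=\delta-\Pi\theta,\qquad \M=\{M:\operatorname{rank}\Pi=p\},
\]
and let $\widehat M$ be the sample mean. We call $M$ \emph{correctly specified} if $\delta=\Pi\theta$ for some $\theta$.

\begin{assumption}\label{as:1}
The vectors $\vect(\delta_i,\Pi_i)$, $i=1,\dots,n$, are i.i.d.\ $N(\vect M,\Sigma)$, where $M\in\M$ is unknown and $\Sigma>0$ is known.
\end{assumption}

This is the usual normal model for the reduced form and the first stage. Since $\Sigma$ is unrestricted, it accommodates heteroskedasticity and clustering. Normality is used only in Lemma \ref{lem:rigid}(b). As in Kang (2026), $\Sigma_{11}(\theta)$ is the variance of $g(X_i,\theta)$, $\Sigma_{22}$ is the variance of $\vect\Pi_i$, and $\Sigma_{11,2}$ is the residual variance from regressing the former on the latter. The oracle bound is $V_{ME}=(\Pi'\Sigma_{11,2}^{-1}\Pi)^{-1}$.

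\begin{definition}
A \emph{rule} is a locally Lipschitz map $f:\M\to\R^p$ such that $f(\Pi\theta,\Pi)=\theta$ for all $\theta$ and $\Pi$. Its variance is $V_f=Df\,\Sigma\,Df'$, which is defined almost everywhere.
\end{definition}

At points of differentiability, $\sqrt n(f(\widehat M)-f(M))\overset{d}{\to}N(0,V_f(M))$. The pseudo-true value $\theta_W=(\Pi'W\Pi)^{-1}\Pi'W\delta$ is a rule for each $W>0$, and its variance is the usual misspecification-robust variance. It remains a rule when $W$ depends smoothly on $M$, as in two-step GMM.

We summarize the variance by the risk $R_f=\tr(\Lambda V_f)$. The loss matrix $\Lambda$ is either a nonzero constant positive semidefinite matrix or $V_{ME}^{-1}$. When $p=1$, all such choices give the same ordering.

\begin{definition}
A rule $h$ \emph{dominates} $f$ if $R_h\le R_f$ almost everywhere, with strict inequality on a set of positive Lebesgue measure. A rule is \emph{admissible} if no rule dominates it.
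\end{definition}

The next lemma extends the comparison to estimators that are not of plug-in form and have no declared target. For estimators $T_n$ with finite second moments, define the local asymptotic variance
\[
\overline R(M)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\widetilde M-M|<\epsilon} n\tr\big(\Lambda(\widetilde M)\Var_{\widetilde M}T_n\big).
\]

\begin{lemma}\label{lem:rigid}
Let Assumption \ref{as:1} hold, and let $f$ be a continuously differentiable admissible rule.
\begin{enumerate}
\item[(a)] If a rule $h$ satisfies $R_h\le R_f$ almost everywhere, then $\Lambda h=\Lambda f$ on $\M$.
\item[(b)] Suppose $T_n$ is consistent at every correctly specified $M$, and $\overline R\le R_f$ on $\M$. Then, at every $M\in\M$, we have $\Lambda(T_n-f(M))\overset{p}{\to}0$ and $\overline R(M)=R_f(M)$.
\end{enumerate}
\end{lemma}

\begin{remark}[Estimated covariance matrix]\label{rem:feasible}
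Suppose the observations form a row-wise i.i.d.\ array with mean $a_nM$, covariance matrix $\Sigma_n\to\Sigma$, and bounded fourth moments, where $a_n\to0$ and $\sqrt n\,a_n\to\infty$. The first stage and the misspecification are then small per observation but precisely estimated. This is the strongly identified counterpart of the design in Kang (2026, Remark 1). Let $f(M;\Sigma)$ be smooth in both arguments and invariant to the scale of $M$, as are $\theta_W$ and the rules $\theta_{2S}$, $\theta_A$, and $\theta_S$ below. The error $\widehat M/a_n-M$ has order $1/(\sqrt n\,a_n)$, while $\widehat\Sigma-\Sigma_n=O_p(n^{-1/2})$ has smaller order. The delta method gives
\[
\sqrt n\,a_n\big(f(\widehat M;\widehat\Sigma)-f(M;\Sigma_n)\big)\overset{d}{\to}N(0,V_f(M)).
\]
For normal arrays, Lemma \ref{lem:rigid}(b) holds with $na_n^2$ in place of $n$. If $a_n$ does not vanish, estimating $\Sigma$ adds further variance terms (Hall and Inoue (2003)), which we do not analyze.
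\end{remark}

\section{Efficient Weighting with One Endogenous Regressor}\label{sec:weights}

In this section $p=1$, $m\ge2$, and $\Sigma$ is any positive definite matrix. We write $\pi$ for $\Pi$ and $\Sigma_{\delta\delta},\Sigma_{\delta\pi},\Sigma_{\pi\delta},\Sigma_{22}$ for the blocks of $\Sigma$, so that
\[
\Sigma_{11}(\theta)=\Sigma_{\delta\delta}-\theta(\Sigma_{\delta\pi}+\Sigma_{\pi\delta})+\theta^2\Sigma_{22}.
\]

\subsection{An Admissible Weighting Matrix}

Fix a first-step weight $\bar W>0$ and let $\bar\theta=\theta_{\bar W}$. The two-step rule $\theta_{2S}$ is $\theta_W$ with $W=\Sigma_{11}(\bar\theta)^{-1}$. We define the \emph{augmented} rule $\theta_A$ as $\theta_W$ with
\begin{equation}\label{eq:WA}
W_A=\big[\Sigma_{11}(\bar\theta)+\tau^2\Sigma_{22}\big]^{-1},\qquad
\tau^2=\frac{g(\bar\theta)'\bar Wg(\bar\theta)}{\pi'\bar W\pi}.
\end{equation}

\begin{theorem}\label{thm:A}
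For every $\Sigma>0$ and $\bar W>0$, the rule $\theta_A$ is smooth and admissible. At every correctly specified point, its variance equals Chamberlain's bound $(\pi'\Sigma_{11}(\theta)^{-1}\pi)^{-1}$. On all of $\M$, its variance is at most $C|M|^2/|\pi|^4$, where $C$ depends only on $\Sigma$ and $\bar W$.
\end{theorem}

To interpret \eqref{eq:WA}, suppose $\bar W$ is diagonal and every $\pi_j$ is nonzero. Let $b_j=\delta_j/\pi_j$ be the single-instrument estimands, and give them the weights $q_j=\bar W_{jj}\pi_j^2/\pi'\bar W\pi$. Then $\bar\theta$ and $\tau^2$ are the weighted mean and variance of the $b_j$, and
\[
W_A^{-1}=\sum_j q_j\,\Sigma_{11}(b_j).
\]
Two-step GMM evaluates the moment variance at the average estimand, whereas $W_A$ averages the moment variance over the estimands. The added term resembles the between-study variance in random-effects meta-analysis (DerSimonian and Laird (1986)), although here it multiplies the variance of the Jacobian. Under correct specification, $\widehat\tau^2=O_p(n^{-1})$, and the augmented and two-step estimators differ by $O_p(n^{-3/2})$.

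The proof follows the path of steepest ascent of $\theta_A$ from an arbitrary $M$. A rule with no larger variance cannot rise faster along this path. The term $\tau^2\Sigma_{22}$ rules out stationary points, so the path approaches $\pi=0$. From there it can be continued to a correctly specified point at a negligible loss of slope. The two rules agree at that point, so the competitor cannot have started below $\theta_A$. Steepest descent gives the opposite inequality.

\subsection{The Conventional Weighting Matrices}

The continuously updated estimand $\theta_{CU}$ minimizes $g(\theta)'\Sigma_{11}(\theta)^{-1}g(\theta)$ over $\R\cup\{\infty\}$. It is not finite on all of $\M$. We therefore evaluate it on the open set $\mathcal O\subset\M$ where the minimizer is unique and finite and has a positive second derivative. This set contains every correctly specified point.

\begin{theorem}\label{thm:class}
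Let $\Sigma>0$.
\begin{enumerate}
\item[(a)] For a fixed $W>0$, the rule $\theta_W$ is admissible if and only if $W\propto\Sigma_{22}^{-1}$. Otherwise a smooth rule dominates it.
\item[(b)] For every $\bar W>0$, the rule $\theta_{2S}$ is admissible if and only if $\Sigma_{11}(\theta)\propto\Sigma_{22}$ for all $\theta$. Otherwise a smooth rule $h$ dominates it, and
\[
\inf_{\M}V_h/V_{\theta_{2S}}=\inf_{\M}V_{\theta_A}/V_{\theta_{2S}}=0,
\]
where the infima are over points with $V_{\theta_{2S}}>0$.
\item[(c)] There is a smooth function $h$ on $\mathcal O$ that equals $\theta$ under correct specification and satisfies $V_h\le V_{\theta_{CU}}$, with strict inequality on a nonempty open set.
\end{enumerate}
\end{theorem}

By part (a), the weight $\Sigma_{11,2}^{-1}$ is admissible only if $\Sigma_{11,2}\propto\Sigma_{22}$. The TSLS weight is admissible exactly when $\Sigma_{22}$ is proportional to the second-moment matrix of the instruments. This is a homoskedasticity condition on the first stage alone. Part (b) says that the conventional second step is inadmissible whenever its relative weights vary with the first-step estimate.

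The dominating rules are constructed by trimming the estimand where misspecification is large relative to the first stage. They agree with the original rule near every correctly specified point. We do not claim that $\theta_A$ itself dominates $\theta_{2S}$, and the following example shows that it need not.

\medskip
\noindent\textbf{Example: Linear IV.} Let $m=2$, $\bar W=\Sigma_{\delta\delta}=\Sigma_{22}=I$, and $\Sigma_{\delta\pi}=\operatorname{diag}(\gamma,-\gamma)$ with $|\gamma|<1$. Take $\pi=(1,1)'$ and $\delta=(\tau,-\tau)'$. At this point the one-step, two-step, and augmented weights are all proportional to $I$, so all three estimands equal zero. Formula \eqref{eq:df} in the Appendix gives
\[
V_{\bar\theta}=\frac{1+2\gamma\tau+\tau^2}{2},\qquad
V_{\theta_{2S}}=(1+2\gamma\tau)^2V_{\bar\theta},\qquad
V_{\theta_A}=\Big(1+\frac{2\gamma\tau}{1+\tau^2}\Big)^2V_{\bar\theta}.
\]
For $\gamma=1/2$ and $\tau=2$, these variances are $3.5$, $31.5$, and $6.86$. The augmented variance is always below $4V_{\bar\theta}$. The ratio $V_{\theta_{2S}}/V_{\bar\theta}$ is unbounded when $\gamma\neq0$, but it vanishes at $2\gamma\tau=-1$.

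\section{Efficiency Bounds under Homoskedasticity}\label{sec:homo}

We now allow any $p<m$ and suppose that $\Sigma=\Omega\otimes Q$. In the IV model, $Q$ is the second-moment matrix of the instruments, and $\Omega$ is the covariance matrix of the reduced-form error $u$ and the first-stage errors $v$. Both $\Sigma_{11}(\theta)$ and $\Sigma_{11,2}$ are proportional to $Q$, so both lead to the TSLS rule $\theta_{T}=\theta_{Q^{-1}}$. Define
\[
J=g(\theta_T)'\Sigma_{11,2}^{-1}g(\theta_T),\qquad N=\vect(M)'\Sigma^{-1}\vect(M),\qquad \beta=\Omega_{vv}^{-1}\Omega_{vu}.
\]
Thus $J$ is the overidentification criterion under Kang's weight, and $N$ measures the joint strength of the reduced form and the first stage. The vector $\beta$ is the least squares limit when the instruments explain little.

\begin{theorem}\label{thm:tsls}
Let $\Sigma=\Omega\otimes Q>0$.
\begin{enumerate}
\item[(a)] For every $p$ and every constant loss matrix $\Lambda$, the rule $\theta_T$ is admissible.
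\item[(b)] For $\Lambda=V_{ME}^{-1}$, the rule $\theta_T$ is admissible if and only if $p\le2$. For $p\ge3$, the smooth rule
\[
\theta_S=\theta_T-\frac{J}{4N}\,(\theta_T-\beta)
\]
has $V_{\theta_S}=V_{\theta_T}$ at every correctly specified point, and
\[
R_{\theta_S}\le R_{\theta_T}-\frac{(p-2)J}{4N}\qquad\text{on }\M.
\]
\end{enumerate}
\end{theorem}

Part (a) includes loss matrices of rank one, so it applies to each coefficient separately. The gain in part (b) is of first order and holds at every fixed misspecified distribution. It is not superefficiency, since $\theta_S(\widehat M)$ is regular everywhere. It comes from moving the estimand by an amount that vanishes quadratically at the model.

\begin{corollary}\label{cor:bound}
Let $p=1$, $\Sigma=\Omega\otimes Q$, and $\mu^2=\pi'\Sigma_{22}^{-1}\pi$. Then
\begin{equation}\label{eq:bound}
V_{\theta_T}=V_{ME}\,\frac{N}{\mu^2}.
\end{equation}
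Every other rule has variance above this value on a set of positive measure. Under Assumption \ref{as:1}, any estimator that is consistent under correct specification, and whose local asymptotic variance never exceeds \eqref{eq:bound}, converges to the TSLS estimand at every $M\in\M$.
\end{corollary}

The right side of \eqref{eq:bound} depends on $M$ only through $(N,\mu^2)$. Each possible pair $(N,\mu^2)$ occurs at a correctly specified point, where \eqref{eq:bound} is Chamberlain's bound. TSLS is therefore the only rule whose variance under misspecification never exceeds the classical bound for a correct model with the same $N$ and $\mu^2$. The factor $N/\mu^2$ is the ratio that Kang (2026, Remark 1) decomposes into an endogeneity term and a misspecification term. No change of estimator or estimand can reduce it uniformly.

In this model, Theorem \ref{thm:class}(c) has a stronger form.

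\begin{proposition}\label{prop:liml}
Let $\Sigma=\Omega\otimes Q$. At every misspecified $M$ where the LIML estimand $\theta_L$ is unique and finite, $V_{\theta_L}-V_{\theta_T}$ is positive definite.
\end{proposition}

This parallels the observation of Golub and Van Loan (1980) that total least squares is worse conditioned than least squares.

\section{Conclusion}\label{sec:conclusion}

Requiring consistency under correct specification is enough to compare GMM estimators that have different estimands. With one endogenous regressor, the comparison generally rejects the conventional two-step weight, and one additional term makes that weight admissible. Under homoskedasticity, it characterizes the TSLS estimand by a variance bound and reveals a Stein effect with three or more regressors.

We have not settled the case of several endogenous regressors with a general covariance matrix. Iterated GMM, nonlinear moments, and designs in which estimating $\Sigma$ has a first-order effect also remain open.

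\appendix
\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:rigid}}

Let $P$ be the orthogonal projection onto the range of $\Lambda$, which does not depend on $M$. Every $(\delta,\Pi)\in\M$ is joined to the correctly specified point $(0,\Pi)$ by a segment in $\M$.

(a) The rule $(f+h)/2$ has risk $(R_f+R_h)/2-R_{h-f}/4$. Admissibility forces $R_{h-f}=0$ almost everywhere. Hence $P(h-f)$ is locally constant, and it vanishes because it vanishes at $(0,\Pi)$.

(b) Put $h_n(M)=P\,E_MT_n+(I-P)f(M)$. The mean $E_MT_n$ is smooth in $M$, and the Cram\'er--Rao inequality gives $R_{h_n}\le n\tr(\Lambda\Var_MT_n)$. By the hypothesis, continuity of $R_f$, and a finite cover, $R_{h_n}\le R_f+o(1)$ uniformly on compact sets. The $h_n$ are therefore locally equi-Lipschitz for large $n$. Also, $P(T_n-E_MT_n)\overset{p}{\to}0$ at each $M$, so consistency gives $h_n\to f$ at correctly specified points.

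By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a rule $h$. On each closed ball in $\M$ the derivatives converge weakly in $L^2$, so
\[
\int R_h\le\liminf\int R_{h_n}\le\int R_f .
\]
Thus $R_h\le R_f$ almost everywhere, and $h=f$ by (a). This proves the convergence claim. If $\overline R(M)<R_f(M)$, the second inequality in the display is strict on a small ball around $M$, which contradicts $h=f$. \qed

\medskip
\noindent\textbf{Preliminaries for $p=1$}

Multiplying $\delta$ and $\pi$ by the same nonsingular matrix, and transforming $\Sigma$ and the weights accordingly, changes neither estimands nor variances. We use this to normalize either $\Sigma_{22}$ or $\bar W$ to $I$. With $\|v\|=(v'\Sigma^{-1}v)^{1/2}$, we have
\begin{equation}\label{eq:dual}
V_f^{1/2}=\max_{v\ne0}\,|df(v)|/\|v\|.
\end{equation}
Suppose $f=\theta_W$ with $W$ a smooth function of $M$, and let $g=\delta-f\pi$. Differentiating $\pi'Wg=0$ gives
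\begin{equation}\label{eq:df}
(\pi'W\pi)\,df=\pi'W(d\delta-f\,d\pi)+g'W\,d\pi+\pi'(dW)g .
\end{equation}

\begin{lemma}\label{lem:suff}
Let $W(\cdot)$ be a smooth map from $\R^{2m}\setminus\{0\}$ to the positive definite matrices. Suppose $W(cM)=W(M)$ for all $c>0$, and $W(\delta,0)\propto\Sigma_{22}^{-1}$ for all $\delta\ne0$. If the gradient of $f=\theta_{W(M)}$ never vanishes on $\M$, then $f$ is admissible.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:suff}}

Let $h$ be a rule with $V_h\le V_f$ almost everywhere, and put $u=h-f$. We show that $u=0$. Since $V_f$ is continuous, mollifying $h$ shows that every $C^1$ path $\sigma:[a,b]\to\M$ satisfies
\begin{equation}\label{eq:path}
|h(\sigma(b))-h(\sigma(a))|\le\int_a^bV_f^{1/2}(\sigma)\,\|\dot\sigma\|.
\end{equation}
Normalize $\Sigma_{22}=I$ and $\tr W=m$. Let $B=\Sigma_{\delta\pi}$ and $z=\delta-B\pi$. In the coordinates $(z,\pi)$, the covariance matrix is $\operatorname{diag}(\Sigma_{11,2},I)$.

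\emph{Step 1: the form of $f$ near $\pi=0$.} Let $z$ range over a compact set $\mathcal Z\subset\R^m\setminus\{0\}$, and let $|\pi|\le1$. Then $W=I+\Delta$, where $\Delta$ and $\partial_z\Delta$ are $O(|\pi|)$ and $\partial_\pi\Delta=O(1)$. Direct calculation gives
\[
f=\frac{z'\pi}{|\pi|^2}+\xi,\qquad
\xi=\frac{(\pi'\Delta z+\pi'WB\pi)|\pi|^2-(z'\pi)\,\pi'\Delta\pi}{|\pi|^2\,\pi'W\pi}.
\]
The numerator and denominator of $\xi$, and their $z$-derivatives, are $O(|\pi|^4)$. Their $\pi$-derivatives are $O(|\pi|^3)$, and the denominator is at least $c|\pi|^4$. Hence $\xi$ and $\nabla_z\xi$ are $O(1)$, and $\nabla_\pi\xi=O(1/|\pi|)$.

Set $y=\pi/|\pi|^2$. The Jacobian of this inversion is $|y|^2$ times an orthogonal matrix. In the coordinates $(z,y)$, we therefore have
\[
f=z'y+O(1),\qquad \nabla_yf=z+O(|y|^{-1}),\qquad |y|^{-4}V_f=|\nabla_yf|^2+O(|y|^{-2}).
\]
Let $\hat z=z/|z|$. For a unit vector $e$ and $v\neq0$, we have $|v|-e'v=\tfrac12|v|\,\big|e-v/|v|\big|^2$. Applying this to $v=\nabla_yf$ gives, for all large $|y|$,
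\begin{equation}\label{eq:excess}
|y|^{-2}V_f^{1/2}-e'\nabla_yf\le C\big(|e-\hat z|^2+|y|^{-2}\big).
\end{equation}
A path with $z$ fixed and $\dot y=e$ has $\|\dot\sigma\|=|y|^{-2}$. By \eqref{eq:path}, the increase in $u$ along such a path is at most the integral of the right side of \eqref{eq:excess}.

\emph{Step 2: a bound near $\pi=0$.} Fix $A>0$. We claim that
\begin{equation}\label{eq:boundary}
u(z,y_0)\ge-C/|y_0|\quad\text{whenever } z\in\mathcal Z,\ f(z,y_0)\ge-A,\ \text{and }|y_0|\text{ is large}.
\end{equation}
For large $\theta$, the point with the same $z$ and with $\pi=(\theta I-B)^{-1}z$ is correctly specified, so $u$ vanishes there. Its $y$-coordinate is $y_\theta=\theta z/|z|^2+O(1)$. With $y_0$ fixed, the segment from $y_0$ to $y_\theta$ has length $O(\theta)$ and direction $e_\theta=\hat z+O(1/\theta)$.

The condition $f\ge-A$ bounds $\hat z'y_0$ from below. If $|y_0|$ is large, it follows that $e_\theta'y_0\ge-|y_0|/2$ for all large $\theta$. Then $|y_0+te_\theta|^2\ge(|y_0|^2+t^2)/2$ for $t\ge0$, so \eqref{eq:excess} applies on the whole segment. We obtain
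\[
0=u(z,y_\theta)\le u(z,y_0)+O(1/\theta)+C\int_0^\infty\frac{dt}{|y_0|^2+t^2}.
\]
Letting $\theta\to\infty$ proves \eqref{eq:boundary}.

\emph{Step 3: steepest ascent.} Fix $M_0\in\M$, and let $M(t)$ be the maximal forward solution in $\M$ of $\dot M=\Sigma\nabla f$ starting at $M_0$. Along it, $\dot f=V_f=V_f^{1/2}\|\dot M\|$. Thus $f$ increases, and by \eqref{eq:path} $u$ does not increase. Since $f$ is homogeneous of degree zero, $\|M(t)\|$ is constant.

Suppose $|\pi(t)|$ were bounded away from zero. The solution would then stay in a compact subset of $\M$ and exist for all $t\geq0$. On that subset $f$ is bounded and $\dot f\ge c>0$, which is impossible. Hence $\pi(t_k)\to0$ along some sequence. Because $\|M(t_k)\|=\|M_0\|$, the points $z(t_k)$ eventually lie in a compact subset of $\R^m\setminus\{0\}$. Also $f(M(t_k))\ge f(M_0)$. By \eqref{eq:boundary},
\[
u(M_0)\ge u(M(t_k))\ge-C|\pi(t_k)|\to0.
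\]
Thus $u\ge0$. Reversing the signs of $\delta$, $f$, and $h$, and transforming $\Sigma$ and $W(\cdot)$ accordingly, preserves all the hypotheses. This gives $u\le0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:A}}

Normalize $\bar W=I$. Let $\Xi$ be an $m\times2$ random matrix with mean zero and $\Var(\vect\Xi)=\Sigma$. For symmetric $2\times2$ matrices $A$, define $\mathcal S(A)=E[\Xi\,\adj(A)\,\Xi']$. This map is linear. Since $\Sigma>0$, it sends every nonzero $A\ge0$ to a positive definite matrix. Using $\bar\theta^2+\tau^2=|\delta|^2/|\pi|^2$, we find
\[
|\pi|^2W_A^{-1}=|\pi|^2\Sigma_{\delta\delta}-(\delta'\pi)(\Sigma_{\delta\pi}+\Sigma_{\pi\delta})+|\delta|^2\Sigma_{22}=\mathcal S(M'M)=:\Psi(M).
\]
The matrix $\Psi(M)$ is a homogeneous polynomial in $M$, is positive definite for all $M\ne0$, and equals $|\delta|^2\Sigma_{22}$ at $\pi=0$. The weight $\Psi^{-1}/\tr(\Psi^{-1})$ therefore meets the conditions on $W(\cdot)$ in Lemma \ref{lem:suff}. For admissibility, it remains to show that $f=\theta_A$ has no stationary point.

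Use \eqref{eq:df} with $W=\Psi^{-1}$. If $g=0$, the direction $(d\delta,d\pi)=(\pi,0)$ gives $df=1$. Suppose $g\ne0$, and put
\[
a=\pi'W\pi,\qquad b=g'Wg,\qquad K=(g\pi'+\pi g')W.
\]
Since $\pi'Wg=0$, we have $K\pi=ag$ and $Kg=b\pi$. So $K$ has the eigenvalues $\pm\sqrt{ab}$, and its singular values sum to at least $2\sqrt{ab}$. The singular value decomposition supplies an orthogonal matrix $O$ with $\tr(OK)\ge2\sqrt{ab}$. In the direction $dM=OM$, formula \eqref{eq:df} becomes
\[
a\,df=\tr(OK)-\pi'W(d\Psi)Wg,\qquad 2\Psi\pm d\Psi=\mathcal S\big(M'(2I\pm(O+O'))M\big).
\]
Both arguments of $\mathcal S$ are positive semidefinite. If one of them is zero, then $d\Psi$ is a multiple of $\Psi$, and $\pi'W(d\Psi)Wg=0$. Otherwise $-2\Psi<d\Psi<2\Psi$, and $|\pi'W(d\Psi)Wg|<2\sqrt{ab}$. In both cases $df>0$, so $\theta_A$ is admissible.

At a correctly specified point, $g=0$ and $W_A=\Sigma_{11}(\theta)^{-1}$, so \eqref{eq:df} gives Chamberlain's bound. In general, $W$ has a bounded condition number and $|dW|\le C|W||dM|/|M|$. Also $|f||\pi|+|g|\le C|\delta|$. Hence \eqref{eq:df} gives $|\nabla f|\le C|M|/|\pi|^2$. \qed

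\medskip
\noindent\textbf{Proof of Theorem \ref{thm:class}}

If $W\propto\Sigma_{22}^{-1}$ is fixed, then $d\theta_W(\pi,0)=1$, and Lemma \ref{lem:suff} gives admissibility. If $\Sigma_{11}(\theta)\propto\Sigma_{22}$ for all $\theta$, then $\theta_{2S}$ equals this rule. It remains to construct the dominating rules.

Fix a smooth function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $0<\zeta'\le1$ on $(0,\infty)$, and $\zeta'=1$ on $[1,\infty)$. Given $f$ and a ceiling $\varphi$, define the trimmed function
\begin{equation}\label{eq:trim}
h=f-\zeta(f-\varphi),\qquad\text{so that}\qquad\nabla h=(1-\zeta')\nabla f+\zeta'\nabla\varphi .
\end{equation}
If $V_\varphi<V_f$ on $\{f>\varphi\}$, then $V_h<V_f$ on that set, and $V_h=V_f$ elsewhere. We also need that set to be nonempty and to contain no correctly specified point.

Normalize $\Sigma_{22}=I$. Let $B=\Sigma_{\delta\pi}$ and $\rho=|\delta|/|\pi|$, and note that $\rho=|\theta|$ under correct specification. In the coordinates $(\delta,\pi)$,
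\begin{equation}\label{eq:Vphi}
V_\varphi^{1/2}\le|\nabla_\pi\varphi|+C|\nabla_\delta\varphi|.
\end{equation}
In particular, $\varphi_0=(1+\rho^2)^{1/2}$ satisfies $V_{\varphi_0}^{1/2}\le(\varphi_0+C)/|\pi|$. The direction $v_0=(B\pi,\pi)$ has $\|v_0\|=|\pi|$. By \eqref{eq:df}, uniformly over fixed weights with a bounded condition number,
\begin{equation}\label{eq:v0}
d\theta_W(v_0)=-\theta_W+O(1).
\end{equation}

\emph{Part (a).} Let $f=\theta_W$, where $W$ is not proportional to $I$. By \eqref{eq:dual} and \eqref{eq:v0}, $V_f^{1/2}\ge(f-C)/|\pi|$. Take $\varphi=\varphi_0+C_0$ with $C_0$ large. Then $V_\varphi<V_f$ on $\{f>\varphi\}$, and this set contains no correctly specified point. To see that it is nonempty, choose $\pi$ that is not an eigenvector of $W$, and let $\delta=tW\pi$. As $t\to\infty$, we have $f/\varphi\to|W\pi||\pi|/\pi'W\pi>1$.

\emph{Part (b).} Let $f=\theta_{2S}$, and let $W(t)$ be $\Sigma_{11}(t)^{-1}$ rescaled to have trace $m$. Suppose $W(t)$ is not identically $I$. As $|t|\to\infty$, we have $W(t)\to I$ and $\dot W(t)=O(t^{-2})$. For unit vectors $\eta$ and $x$, define
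\[
F(t,\eta,x)=\frac{x'W(t)\eta}{x'W(t)x},\qquad
\bar F(t,\eta)=\max\{F(t,\eta,x):|x|=1,\ \eta'\bar Wx=0\}\ge0 .
\]
The function $\bar F$ is continuous. With $\eta=\delta/|\delta|$ and $x=\pi/|\pi|$, we have $f=\rho F(\bar\theta,\eta,x)$ and $|f|\le C\rho$.

\emph{Step 1: there are $\eta_0$ and $t_1<t_2$ with $\bar F(t_1,\eta_0)>\bar F(t_2,\eta_0)$.} Otherwise each $\bar F(\cdot,\eta)$ is nondecreasing. Its limits at $\pm\infty$ both equal $\bar F(\infty,\eta)$, the value for $W=I$, so it is constant.

If $\eta$ is an eigenvector of $\bar W$, the constraint is $x\perp\eta$, and $\bar F(\infty,\eta)=0$. Constancy then makes $\eta$ an eigenvector of every $W(t)$. Take an orthonormal eigenbasis $e_j$ of $\bar W$, with eigenvalues $w_j$. In this basis $W(t)=\operatorname{diag}(\omega_j)$, with $\omega_i=\omega_j$ whenever $w_i=w_j$.

Now suppose $w_i\ne w_j$, and let $\eta_\epsilon$ be the unit vector proportional to $e_i+\epsilon e_j$. The constraint on $x$ gives
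\[
x'W(t)(e_i+\epsilon e_j)=\epsilon x_j(\omega_j-\omega_iw_j/w_i).
\]
For large $t$, the condition number of $W(t)$ is at most $2$. Hence $x'W(t)x\ge\omega_j(1+x_j^2)/2\ge\omega_j|x_j|$, with equality at $x=\pm e_j$. It follows that
\[
\lim_{\epsilon\downarrow0}\frac{\bar F(t,\eta_\epsilon)}{\epsilon}=\Big|1-\frac{\omega_iw_j}{\omega_jw_i}\Big|.
\]
This must equal its value at $t=\infty$, which is $|1-w_j/w_i|\ne0$. Since $\omega_i/\omega_j\to1$, we get $\omega_i=\omega_j$ for all large $t$. Thus $\Sigma_{11}(t)\propto I$ for all large $t$, and hence for all $t$, because $\Sigma_{11}$ is a polynomial. This is a contradiction.

\emph{Step 2: the rule.} Choose a smooth function $a$ on the unit sphere such that $a>\bar F(t_2,\cdot)$ everywhere and $a(\eta_0)<\bar F(t_1,\eta_0)$. Let
\[
\varphi=a(\eta)\rho+C_0(1+\sqrt\rho),\qquad U=\{\bar\theta<t_2,\ f>\varphi\},
\]
with $\varphi=C_0$ at $\delta=0$. Define $h$ by \eqref{eq:trim} where $\bar\theta<t_2$, and let $h=f$ elsewhere. We take $C_0$ large. In Steps 2 and 3, the constants $C$ do not depend on $C_0$.

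On $\{\bar\theta=t_2\}$ we have $\eta'\bar Wx=O(1/\rho)$. For large $\rho$, the vector $x$ is then within $O(1/\rho)$ of a unit vector that satisfies the constraint in $\bar F$. Hence $f\le\rho\bar F(t_2,\eta)+C<\varphi$ on this set, the bound being trivial for bounded $\rho$. It follows that $h=f$ near $\{\bar\theta=t_2\}$, and also near $\{\delta=0\}$. Thus $h$ is smooth. At a correctly specified point with $\bar\theta<t_2$, we have $f=\bar\theta<C_0\le\varphi$. So $h$ is a rule.

\emph{Step 3: $V_\varphi<V_f$ on $U$.} On $U$ we have $C\rho\ge f>C_0\sqrt\rho$. Hence $C_0/\sqrt\rho\le C$ and $\rho\ge1$. By \eqref{eq:Vphi},
\begin{equation}\label{eq:upper}
|\pi|V_\varphi^{1/2}\le a(\eta)\rho+\tfrac12C_0\sqrt\rho+C .
\end{equation}
By the chain rule, $df=d\theta_W+k\,d\bar\theta$. Here the first term holds $W=W(\bar\theta)$ fixed, and $k=\rho\,\partial_tF(\bar\theta,\eta,x)$ satisfies $|k|\le C\rho/(1+\bar\theta^2)$.

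Let $v_1=(0,\nu)$, where $\nu$ has length $|\pi|$ and points along
\[
\nabla_\pi\bar\theta=\bar W(\delta-2\bar\theta\pi)/\pi'\bar W\pi .
\]
The vectors $\delta-2\bar\theta\pi$ and $\delta$ have the same $\bar W$-norm, so $d\bar\theta(v_1)\ge c\rho$. Also $\|v_1\|\le C|\pi|$ and $|d\theta_W(v_1)|\le C\rho$.

If $|\bar\theta|>\sqrt\rho$, take $v=v_0$. Then \eqref{eq:v0} gives $k\,d\bar\theta(v)=O(\sqrt\rho)$. If $|\bar\theta|\le\sqrt\rho$, take $v=v_0+bv_1$, where $b=O(\rho^{-1/2})$ is chosen so that $d\bar\theta(v)=0$. In both cases,
\[
df(v)=-f+O(\sqrt\rho),\qquad\|v\|\le|\pi|(1+C\rho^{-1/2}).
\]
Using \eqref{eq:dual} and $f\le C\rho$, we obtain
\[
|\pi|V_f^{1/2}\ge f-C\sqrt\rho>a(\eta)\rho+(C_0-C)\sqrt\rho+C_0 .
\]
For large $C_0$, this exceeds the right side of \eqref{eq:upper}.

\emph{Step 4: $U$ is nonempty and the gain is unbounded.} Let $x_0$ attain $\bar F(t_1,\eta_0)$. Then $F(t_1,\eta_0,x_0)>a(\eta_0)>F(t_2,\eta_0,x_0)$. By the mean value theorem, there is $t\in(t_1,t_2)$ with $F(t,\eta_0,x_0)>a(\eta_0)$ and $\partial_tF(t,\eta_0,x_0)\ne0$.

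Take $\pi=\epsilon x_0$ and $\delta=\eta_0+t\pi$, and let $\epsilon\downarrow0$. Then $\bar\theta=t$, $\rho=1/\epsilon+O(1)$, and $f=t+F(t,\eta_0,x_0)/\epsilon$. Hence $f-\varphi\to\infty$. These points eventually lie in $U$, with $V_h=V_\varphi=O(\epsilon^{-4})$. Theorem \ref{thm:A} gives $V_{\theta_A}=O(\epsilon^{-4})$ as well. On the other hand, $|k|\ge c/\epsilon$, so $|df(v_1)|\ge c\epsilon^{-2}$ and $V_f\ge c\epsilon^{-6}$.

\emph{Part (c).} Let $f=\theta_{CU}$ and write $\theta=\cot\alpha$. The criterion is the squared $\|\cdot\|$-distance from $M$ to the subspace $L_\alpha=\{(x\cos\alpha,x\sin\alpha):x\in\R^m\}$. It equals $\|M\|^2-\langle M,P_\alpha M\rangle$, where $P_\alpha$ is the orthogonal projection onto $L_\alpha$ in the inner product associated with $\|\cdot\|$.

The derivative $\dot P_\alpha$ is self-adjoint and exchanges $L_\alpha$ with its orthogonal complement, both of dimension $m$. For $\ell_\alpha=(x\cos\alpha,x\sin\alpha)$ with $x\ne0$, we have $\dot P_\alpha\ell_\alpha=(I-P_\alpha)\dot\ell_\alpha\ne0$. So $\dot P_\alpha$ is invertible, uniformly in $\alpha$ by periodicity. Differentiating the first-order condition $\langle M,\dot P_\alpha M\rangle=0$ gives
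\[
V_f^{1/2}=(1+f^2)\,\frac{2\|\dot P_\alpha M\|}{|\langle M,\ddot P_\alpha M\rangle|}\ge\frac{cf^2}{\|M\|}\ge\frac{cf^2}{|\pi|\varphi_0}.
\]
Take $\varphi=C_0\varphi_0$. On $\{f>\varphi\}$, we have $V_f^{1/2}\ge cC_0\varphi/|\pi|$ and $V_\varphi^{1/2}\le C\varphi/|\pi|$. For large $C_0$, we get $V_\varphi<V_f$ on this set, and the set contains no correctly specified point.

It remains to show that the set is nonempty. Fix a nonzero $M_0\in L_0$. At $M_0$, the unique minimizing subspace is $L_0$, and the second derivative of the criterion is $2\|\dot P_0M_0\|^2>0$. Since $m\ge2$, there is an arbitrarily small nonzero $M_1\perp L_0$ with $\langle M_1,\dot P_0M_0\rangle=0$. The point $M_0+M_1$ lies in $\M$, and $\alpha=0$ remains its unique nondegenerate minimizer. The minimizer has a nonzero gradient there. Hence nearby points of $\mathcal O$ have arbitrarily large $f$ and bounded $\varphi$. \qed

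\medskip
\noindent\textbf{Proof of Theorem \ref{thm:tsls}}

Let $\sigma^2=\Omega_{uu}-\Omega_{uv}\beta$. Replace $\delta$ by $Q^{-1/2}(\delta-\Pi\beta)/\sigma$, replace $\Pi$ by $Q^{-1/2}\Pi\Omega_{vv}^{-1/2}$, and replace each rule $f$ by $\Omega_{vv}^{1/2}(f-\beta)/\sigma$. This reduces the problem to $\Sigma=I$ and $\beta=0$. It preserves $J$, $N$, $\tr(V_{ME}^{-1}V_f)$, and the class of constant loss matrices.

Write $\theta=\theta_T$, $H=\Pi'\Pi=V_{ME}^{-1}$, $g=\delta-\Pi\theta$, and $s=1+|\theta|^2$. Then $J=|g|^2$ and $N=\tr H+\theta'H\theta+J$. With $\varepsilon=d\delta-d\Pi\,\theta$,
\[
d\theta=H^{-1}(\Pi'\varepsilon+d\Pi'g),\qquad dJ=2g'\varepsilon,\qquad dH=\Pi'd\Pi+d\Pi'\Pi .
\]
Let $X_j$ denote differentiation along the gradient of $\theta_j$, and let $X=(X_1,\dots,X_p)'$. Using $\Pi'g=0$ and the scale invariance of $\theta$, we obtain
\begin{equation}\label{eq:table}
\begin{gathered}
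V:=V_{\theta_T}=sH^{-1}+JH^{-2},\qquad X_jH=-(e_j\theta'+\theta e_j'),\\
XJ=-2JH^{-1}\theta,\qquad XN=0,\qquad|\nabla J|^2=4sJ.
\end{gathered}
\end{equation}
In particular, $X\log\det H=-2H^{-1}\theta$. So $\kappa=(J/\det H)^{1/2}$ satisfies $X\kappa=0$ where $J>0$.

\emph{Inadmissibility for $\Lambda=H$ and $p\ge3$.} Let $r=J/N\in[0,1)$, so that $\theta_S=(1-r/4)\theta$. From \eqref{eq:table}, $\nabla J'\nabla N=4J$, and $|\nabla N|^2=4N$, we get $Xr=-2rH^{-1}\theta$ and $|\nabla r|^2=4r(s-r)/N$. Therefore
\[
\tr(HV_{\theta_S})=\Big(1-\frac r4\Big)^2\tr(HV)+r\Big(1-\frac r4\Big)|\theta|^2+\frac{r(s-r)\,\theta'H\theta}{4N}.
\]
Since $\tr(HV)\ge ps$ and $\theta'H\theta/N\le1-r$,
\[
\tr(HV_{\theta_S})-\tr(HV)\le\frac{rs}{4}\Big(5-2p+\frac{(p-8)r}{4}\Big)\le-\frac{(p-2)rs}{4}\le-\frac{(p-2)r}{4}.
\]
At correctly specified points, $r$ and $\nabla r$ vanish, so $V_{\theta_S}=V$.

\emph{Admissibility.} Let $\Lambda$ be constant, or let $\Lambda=H$ with $p\le2$. Write $|x|_\Lambda^2=x'\Lambda x$, $|Du|_\Lambda^2=\tr(\Lambda\,Du\,Du')$, and $Y_j=\sum_k\Lambda_{jk}X_k$. Suppose the rule $\theta+u$ has risk at most $R_\theta$. Then $u$ vanishes where $J=0$, and
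\begin{equation}\label{eq:ineq}
2\sum_jY_ju_j+|Du|_\Lambda^2\le0\quad\text{almost everywhere}.
\end{equation}
We show that $|Du|_\Lambda=0$ almost everywhere, which implies that the two risks are equal.

\emph{Step 1: symmetry.} Let $\bar u(M)$ be the average of $u(OM)$ over the orthogonal $m\times m$ matrices $O$. Averaging \eqref{eq:ineq} gives
\[
2\sum_jY_j\bar u_j+\int|Du|_\Lambda^2(OM)\,dO\le0 .
\]
By convexity, $\bar u$ satisfies \eqref{eq:ineq}. If $|D\bar u|_\Lambda=0$, the first term of the display vanishes, and so does $|Du|_\Lambda$. We may therefore assume that $u$ depends only on $M'M$. It is then a locally Lipschitz function of $(\theta,H,\kappa)$ that vanishes at $\kappa=0$.

\emph{Step 2: an invariant measure.} In these coordinates, $X_j$ moves $\theta$ with velocity $Ve_j$, moves $H$ with velocity $-(e_j\theta'+\theta e_j')$, and fixes $\kappa$. Here $V=sH^{-1}+\kappa^2(\det H)H^{-2}$. The Lebesgue divergence of $X_j$ is $2(H^{-1}\theta)_j=-X_j\log\det H$. So each $X_j$ is divergence-free for the density $\det H$.

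When $\Lambda=H$, the divergence of $Y_j$ for that density is $\sum_kX_kH_{jk}=-(p+1)\theta_j$, and $Y_j\log\det H=-2\theta_j$. In both cases, therefore, every $Y_j$ is divergence-free for the measure
\[
d\nu=(\det H)^{b}\,d\theta\,dH\,d\kappa,\qquad
b=\begin{cases}1&\text{if $\Lambda$ is constant},\\(1-p)/2&\text{if }\Lambda=H.\end{cases}
\]

\emph{Step 3: a Poincar\'e inequality.} Fix $K>0$ and let $w=(K-N)_+(K-\kappa)_+$. Constants may now depend on $K$. The weight $w$ satisfies $Xw=0$ and is nonincreasing in $\kappa$ for fixed $(\theta,H)$. On its support $H$ is bounded, so
\begin{equation}\label{eq:support}
(\det H)|H^{-1}|\le C,\qquad J|H^{-1}|\le C,\qquad V\le CsH^{-1}.
\end{equation}
The direction $(d\delta,d\Pi)=s^{-1}(g+J\Pi H^{-1}\theta,\,-g\theta')$ has $d\theta=0$, $dH=0$, and $d\kappa=\kappa$. Its squared length is $(J/s)(1+J\theta'H^{-1}\theta/s)\le CJ/s$. Hence
\[
(s/\det H)\,|\partial_\kappa u|_\Lambda^2\le C|Du|_\Lambda^2 .
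\]
Since $u=0$ at $\kappa=0$ and $w$ is nonincreasing, the Cauchy--Schwarz inequality gives, for almost every $(\theta,H)$,
\begin{equation}\label{eq:poincare}
\frac{s}{\det H}\int w|u|_\Lambda^2\,d\kappa\le C\int w|Du|_\Lambda^2\,d\kappa .
\end{equation}

\emph{Step 4: cutoffs.} Let $\chi(\theta,H)$ be Lipschitz, and let it vanish when $|\theta|$ is large or $\det H$ is small. Then $A=\int w\chi^2|Du|_\Lambda^2\,d\nu$ is finite. Multiply \eqref{eq:ineq} by $w\chi^2$, integrate by parts in $(\theta,H)$, and apply the Cauchy--Schwarz inequality and \eqref{eq:poincare}. This gives
\[
A\le4\int w\chi\,u'\Lambda X\chi\,d\nu\le C\,A^{1/2}\mathcal E(\chi)^{1/2},\qquad
\mathcal E(\chi)=\int w\,\frac{\det H}{s}\,|X\chi|_\Lambda^2\,d\nu .
\]
Thus $A\le C\mathcal E(\chi)$. By Fatou's lemma, it suffices to find cutoffs with $\chi\to1$ pointwise and $\mathcal E(\chi)\to0$.

Take $\chi=\chi_1(\theta)\chi_2(\det H/\epsilon)$, where
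\[
\chi_1(\theta)=\min\{1,(2-\log|\theta|/\log R)_+\},\qquad\chi_2(x)=\min\{1,(x-1)_+\}.
\]
On the support of $w$, the matrix $H$ lies in the section $\{H>0:\tr((I+\theta\theta')H)\le K\}$. Make the substitution $H\mapsto(I+\theta\theta')^{1/2}H(I+\theta\theta')^{1/2}$. It shows that the section has Lebesgue measure $Cs^{-(p+1)/2}$, and that it has measure $Cs^{-1}$ for the density $(\det H)^{(1-p)/2}$. The latter constant is finite when $p\le2$, because the exponent then exceeds $-1$.

The vector $X\chi_2$ is a bounded multiple of $H^{-1}\theta$, supported on $\{\det H\le2\epsilon\}$. By \eqref{eq:support}, its contribution to $\mathcal E$ has a bounded integrand against Lebesgue measure when $\Lambda$ is constant, and against $\nu$ when $\Lambda=H$. For fixed $R$, this contribution tends to zero with $\epsilon$.

Finally, $X\chi_1=V\nabla\chi_1$, and $V$ commutes with $H$. By \eqref{eq:support} and the measures of the sections, the contribution of $\chi_1$ is at most
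\[
C\int_{\R^p}s^{(1-p)/2}|\nabla\chi_1|^2\,d\theta\quad\text{if $\Lambda$ is constant},\qquad
C\int_{\R^p}|\nabla\chi_1|^2\,d\theta\quad\text{if }\Lambda=H.
\]
As $R\to\infty$, the first integral tends to zero for every $p$, and the second tends to zero for $p\le2$. Hence $|Du|_\Lambda=0$ almost everywhere on $\{w>0\}$. Since $K$ is arbitrary, the proof is complete. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:bound}}

In the normalization above, $\mu^2=H$ and $V_{ME}=1/H$. By \eqref{eq:table}, $V=(sH+J)/H^2=N/H^2$, which is \eqref{eq:bound}. The remaining claims follow from Theorem \ref{thm:tsls}(a) and Lemma \ref{lem:rigid}. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:liml}}

Use the same normalization, and let $\lambda$ be the smallest eigenvalue of $M'M$. The hypotheses mean that $0<\lambda<\lambda_{\min}(H)$, and $\theta_L=(H-\lambda I)^{-1}\Pi'\delta$. Put $s_L=1+|\theta_L|^2$, $g_L=\delta-\Pi\theta_L$, and $\varepsilon=d\delta-d\Pi\,\theta_L$. The eigenvector equation gives $\Pi'g_L=-\lambda\theta_L$, $|g_L|^2=\lambda s_L$, and $d\lambda=2g_L'\varepsilon/s_L$. Differentiating the first of these identities yields
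\[
(H-\lambda I)\,d\theta_L=d\Pi'g_L+\Pi'\varepsilon+\theta_L\,d\lambda .
\]
When $dM$ has independent standard normal entries, the right side has variance
\[
s_L(H+\lambda I)-2\lambda\theta_L\theta_L'\ge s_L(H-\lambda I).
\]
Hence $V_{\theta_L}\ge s_L(H-\lambda I)^{-1}$. Next, $\theta_T=(I-\lambda H^{-1})\theta_L$ gives $s\le s_L$. Also $J\le|g_L|^2=\lambda s_L$, because $\theta_T$ minimizes $|g(\theta)|^2$. By \eqref{eq:table},
\[
V_{\theta_T}\le s_L(H^{-1}+\lambda H^{-2})<s_L(H-\lambda I)^{-1}\le V_{\theta_L}.
\]
This proves the proposition. \qed

\section*{References}
\begin{description}
\item[] Andrews, I. (2019). On the structure of IV estimands. \emph{Journal of Econometrics}, 211(1), 294--307.
\item[] Andrews, I., Chen, J., and Tecchio, O. (2025). The purpose of an estimator is what it does: Misspecification, estimands, and over-identification. arXiv:2508.13076.
\item[] Andrews, I., Li, R., and Shang, Y. (2026). Misspecification-averse estimation. arXiv:2604.23176.
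\item[] Andrews, I., and Mikusheva, A. (2022). GMM is inadmissible under weak identification. arXiv:2204.12462.
\item[] Andrews, I., and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.
\item[] Armstrong, T. B., and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12(1), 77--108.
\item[] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics}, 22(1), 22--42.
\item[] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42(3), 855--903.
\item[] Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34(3), 305--334.
\item[] Cheeger, J., and Gromoll, D. (1971). The splitting theorem for manifolds of nonnegative Ricci curvature. \emph{Journal of Differential Geometry}, 6(1), 119--128.
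\item[] Chow, C. P., and Kasahara, H. (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.
\item[] DerSimonian, R., and Laird, N. (1986). Meta-analysis in clinical trials. \emph{Controlled Clinical Trials}, 7(3), 177--188.
\item[] Donoho, D. L., and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16(2), 552--586.
\item[] Golub, G. H., and Van Loan, C. F. (1980). An analysis of the total least squares problem. \emph{SIAM Journal on Numerical Analysis}, 17(6), 883--893.
\item[] Hall, A. R., and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{Journal of Econometrics}, 114(2), 361--394.
\item[] Hansen, B. E. (2017). A Stein-like 2SLS estimator. \emph{Econometric Reviews}, 36, 840--852.
\item[] Hansen, B. E., and Lee, S. (2021). Inference for iterated GMM under misspecification. \emph{Econometrica}, 89(3), 1419--1447.
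\item[] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50(4), 1029--1054.
\item[] Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 13--22.
\item[] Imbens, G. W. (1997). One-step estimators for over-identified generalized method of moments models. \emph{Review of Economic Studies}, 64(3), 359--383.
\item[] James, W., and Stein, C. (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 361--379.
\item[] Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.
\item[] Kitamura, Y., Otsu, T., and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica}, 81(3), 1185--1201.
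\item[] Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.
\item[] Mukhin, Y. (2018). Sensitivity of regular estimators. arXiv:1805.08883.
\end{description}

\end{document}
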